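\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof that Undirected Rigid Formations in the Plane are Problematic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an undirected formation, each prescribed distance is regulated by both of the agents it separates. Mou, Morse, Belabbas, Sun and Anderson determined what the standard gradient law does when such agents disagree slightly about their distance. A planar formation of three or more agents, started near an infinitesimally rigid target, converges exponentially fast to a distorted formation which rests, translates or rotates uniformly. If the target is ``unaligned,'' almost every small disagreement produces rotation. This paper gives a short, self-contained proof of their theorem. The agents are viewed from a moving frame whose velocity is a linear feedback of their apparent positions. In this frame the target is an isolated equilibrium with a negative definite Jacobian, so convergence follows from the implicit function theorem and two scalar integrations. The proof also shows that the target need not be unaligned, as those authors conjectured.
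\end{abstract}

\section{Introduction}

A group of mobile agents can hold a shape without central coordination if enough pairs of agents hold their mutual distances. Graph rigidity tells us which pairs suffice \cite{asimow}. The formation is called {\em undirected} when both members of each pair work to correct their distance. For kinematic point agents in the plane, the gradient law of Krick, Broucke and Francis \cite{krick} locally stabilizes infinitesimally rigid formations of this kind.

That law presumes that neighbors agree exactly on the distance they are to keep. The consequences of a small disagreement were worked out for triangles in \cite{belabbas}, and for $n\geq 3$ agents by Mou, Morse, Belabbas, Sun and Anderson \cite{mou}. Their main result, Theorem 5 of \cite{mou}, says that a formation started near the target converges exponentially fast to a uniform rigid motion of a distorted formation. It also says that this motion is a rotation for almost every small mismatch, provided the target is {\em unaligned}, meaning that no two lines through pairs of its points are parallel. The proof constructs a system for the distance errors and confines trajectories by examining all realizations of the target distances. It then extracts a $2\times2$ matrix subsystem and rebuilds the positions from it.

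Related work treats mismatch by Lie group methods \cite{helmke} and in three dimensions \cite{sun}. Chen, Belabbas and Ba\c{s}ar \cite{chen} obtain the limiting motion from general results on invariant group orbits and their stable manifolds. They show that mismatches within one nondegenerate triangle can generate all small rigid velocities. The shortest argument we know of is Proposition 1 of Garc\'{\i}a de Marina \cite{marina}, which covers several control laws at once. It factors each state near the target uniquely into a group element and a point of a transversal slice, projects the dynamics onto the slice with a state-dependent projector, and applies the implicit function theorem there. The outcome is convergence to the orbit of a distorted shape, together with a first-order formula for the velocity. Convergence to a single solution and the genericity of rotation are not part of that proposition.

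The obstacle common to these arguments is that the target is not an isolated equilibrium: translations and rotations give its Jacobian three zero eigenvalues. Our purpose is to show that this obstacle can be removed by linear feedback, with no reduction of the state space. We watch the agents from a frame which follows them. This adds two explicit polynomial terms to the vector field and makes the Jacobian negative definite on the whole space. No slice, projector, error system or invariant manifold is then needed to prove convergence. The same Jacobian, paired with one vector, gives the genericity of rotation. We assume only that the target is infinitesimally rigid. In particular we drop unalignment, as conjectured in the concluding section of \cite{mou}, and also the assumption made there that all other realizations of the target distances are infinitesimally rigid.

Several ingredients are borrowed. Separating the motion along group orbits from the rest of a symmetric vector field is classical \cite{field,krupa}; see also \cite{klajbor}. The linear functionals we use are the phase conditions of template fitting and freezing \cite{rowley,beyn}. There they are imposed as constraints, whereas here they are fed back as velocities. Removing a degeneracy by adding a state-dependent infinitesimal symmetry is the idea of DeTurck's trick for the Ricci flow \cite{deturck}. Testing the mismatch against an infinitesimal rotation, the regular value argument, and the integration of exponentially small terms from infinity all occur in \cite{mou}.

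\subsection{Organization}

Notation from rigidity theory is fixed in \S\ref{GR}, and the model in \S\ref{UF}. In \S\ref{FS} we define the ``frame system'' and show that it is a contraction near the target. In \S\ref{AN} we return to the agents' true motion and obtain the main result, Theorem \ref{main}. The hypothesis on the initial state in \cite{mou} is phrased in terms of an error system, and in \S\ref{ES} we deduce the theorem in that wording as well. Two lemmas are proved in the appendix. No result of the works cited above is used in the proofs.

\subsection{Graph Rigidity}\label{GR}

We identify the plane with $\C$ and write $\I=\sqrt{-1}$. The positions of $n\geq3$ points form a {\em multi-point} $x\in\C^n$. We regard $\C^n$ as the real space $\R^{2n}$ with inner product $\ip{u}{w}={\rm Re}\sum_j u_j^*w_j$, and likewise for $\C$. Derivatives, ranks and transposes are taken in this real sense. A prime denotes a transpose, and $\one$ is the vector of ones. The maps $x\mapsto e^{\I\theta}x+c\one$, with $\theta\in\R$ and $c\in\C$, form a group $\mathfrak{G}$ of isometries, and $\mathfrak{G}x$ is the {\em orbit} of $x$.

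A {\em formation} $\{\mathbb{G},x\}$ consists of a multi-point and a simple graph $\mathbb{G}$ with $n$ vertices and $m$ edges. Orient the edges arbitrarily. If edge $k$ has head $j$ and tail $l$, put $z_k(x)=x_j-x_l$ and
\begin{equation}
(R(x)u)_k=\ip{z_k(x)}{u_j-u_l},\qquad (S(x)u)_k=\ip{z_k(x)}{u_l},\qquad u\in\C^n.\label{RS}
\end{equation}
This defines two real linear maps from $\C^n$ to $\R^m$, of which $R(x)$ is the {\em rigidity matrix}. Its kernel contains the space of infinitesimal rigid motions
$$\scr{K}(x)=\{\I\omega x+v\one:\ \omega\in\R,\ v\in\C\},$$
which has dimension three unless all the points coincide. The formation is {\em infinitesimally rigid} if $R(x)$ has the largest possible rank, $2n-3$. In that case $\ker R(x)=\scr{K}(x)$. The multi-points with this property form an open, $\mathfrak{G}$-invariant set.

\section{Undirected Formations}\label{UF}

Agent $j$ tries to stay at distance $d_{jl}>0$ from each agent $l$ in its set $\scr{N}_j$ of neighbors in $\mathbb{G}$. Under the law of \cite{krick} it moves according to
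$$\dot x_j=\sum_{l\in\scr{N}_j}(x_l-x_j)\left(|x_l-x_j|^2-d_{jl}^2\right).$$
The numbers $d_{jl}$ and $d_{lj}$ may differ. For edge $k$ with head $j$ and tail $l$, define
$$d_k=d_{jl},\qquad \mu_k=d_{jl}^2-d_{lj}^2,\qquad e_k(x)=|z_k(x)|^2-d_k^2.$$
The $d_k$ are fixed, and the {\em mismatch error} $\mu\in\R^m$ is a parameter. Edge $k$ contributes $-z_ke_k$ to the velocity of its head and $z_k(e_k+\mu_k)$ to that of its tail. We thus obtain the {\em overall system} of \cite{mou},
\begin{equation}
\dot x=f(x,\mu),\qquad f(x,\mu)=-R'(x)e(x)+S'(x)\mu.\label{overall}
\end{equation}
The error $e$ is constant on orbits, and the polynomial vector field $f$ satisfies
\begin{equation}
f(e^{\I\theta}x+c\one,\mu)=e^{\I\theta}f(x,\mu).\label{equi}
\end{equation}

Throughout, $\{\mathbb{G},y\}$ is a {\em target formation}: it is infinitesimally rigid and $e(y)=0$. After a translation we may suppose that $\sum_jy_j=0$. We abbreviate $R(y)$ and $S(y)$ to $R$ and $S$. Since $e(y)=0$ and $De(y)=2R$,
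\begin{equation}
f(y,0)=0,\qquad D_xf(y,0)=-2R'R,\qquad D_\mu f(y,0)=S'.\label{df}
\end{equation}

\section{Frame System}\label{FS}

\subsection{Frame System Definition}

Seen from a frame with origin $c$ and heading $\theta$, the agents have apparent positions $p$, where $x=e^{\I\theta}p+c\one$. The following lemma lets us steer this frame as we please.

\begin{lemma}\label{frame}
Let $\omega(t)\in\R$ and $v(t)\in\C$ be continuous, and suppose that
\begin{equation}
\dot p=f(p,\mu)-\I\omega p-v\one,\qquad \dot\theta=\omega,\qquad \dot c=e^{\I\theta}v.\label{mov}
\end{equation}
Then $x=e^{\I\theta}p+c\one$ is a solution of the overall system.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{frame}:} By \eqref{mov} and \eqref{equi}, $\dot x=e^{\I\theta}(\dot p+\I\omega p+v\one)=e^{\I\theta}f(p,\mu)=f(x,\mu)$. \done

We make the frame turn in the direction in which $p$ appears rotated from $y$, and move towards the apparent centroid. That is, we choose the real linear feedback
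$$\omega(p)=\ip{\I y}{p},\qquad v(p)=\sum_jp_j.$$
The first equation of \eqref{mov} becomes the {\em frame system}
$$\dot p=F(p,\mu),\qquad F(p,\mu)=f(p,\mu)-\I\omega(p)p-v(p)\one.$$
This is a polynomial system on all of $\C^n$. The feedback acts only on the observer, and the agents' control law is unchanged.

\subsection{Exponential Stability of the Frame System}

\begin{proposition}\label{stab}
Let $\scr{B}$ be the open ball about $y$ of any sufficiently small radius $r$. There are a number $\lambda>0$, an open ball $\scr{M}\subset\R^m$ about $0$, and a smooth map $\mu\mapsto p_\mu$ from $\scr{M}$ to $\scr{B}$, with $p_0=y$ and $F(p_\mu,\mu)=0$, such that the following holds. For $\mu\in\scr{M}$, each solution of the frame system starting in $\scr{B}$ exists for all $t\geq0$, stays within $3r$ of $y$, and satisfies
\begin{equation}
\|p(t)-p_\mu\|\leq e^{-\lambda t}\|p(0)-p_\mu\|.\label{decay}
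\end{equation}
\end{proposition}

\noindent{\bf Proof of Proposition \ref{stab}:} We have $\omega(y)=0$ and $v(y)=0$. Hence \eqref{df} gives $F(y,0)=0$ and
\begin{equation}
D_pF(y,0)u=-2R'Ru-\I\omega(u)y-v(u)\one.\label{jac}
\end{equation}
Consequently
$$\ip{u}{D_pF(y,0)u}=-2\|Ru\|^2-\omega(u)^2-|v(u)|^2.$$
If the right side vanishes, then $u$ lies in $\ker R=\scr{K}(y)$ and is also orthogonal to $\scr{K}(y)$, so $u=0$. The Jacobian is therefore negative definite. By continuity there is a $\lambda>0$ such that, for $r$ and $\scr{M}$ small,
\begin{equation}
\ip{u}{D_pF(p,\mu)u}\leq-\lambda\|u\|^2,\qquad \|p-y\|\leq3r,\quad\mu\in\scr{M},\quad u\in\C^n.\label{neg}
\end{equation}
After $\scr{M}$ is shrunk, the implicit function theorem supplies $p_\mu\in\scr{B}$.

Whenever $\|p-p_\mu\|\leq2r$, integrating \eqref{neg} along the segment from $p_\mu$ to $p$ gives
$$\frac12\frac{d}{dt}\|p-p_\mu\|^2=\ip{p-p_\mu}{F(p,\mu)-F(p_\mu,\mu)}\leq-\lambda\|p-p_\mu\|^2.$$
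A solution starting in $\scr{B}$ begins less than $2r$ from $p_\mu$. It therefore stays within that distance, exists for all $t\geq0$, and obeys \eqref{decay}. \done

From now on $r$ is small enough that every formation within $3r$ of $y$ is infinitesimally rigid. We write
$$\scr{U}=\mathfrak{G}\scr{B},\qquad \mathfrak{e}_\mu=e(p_\mu),\qquad \omega_\mu=\omega(p_\mu),\qquad v_\mu=v(p_\mu).$$
Thus $\scr{U}$ is the set of multi-points at distance less than $r$ from the orbit of $y$.

\section{Analysis of the Overall System}\label{AN}

We first describe the motions which correspond to the equilibrium $p_\mu$. We then show that each solution entering $\scr{U}$ approaches one of them.

\subsection{Equilibrium Analysis}\label{EA}

\subsubsection{Equilibrium Solutions}

By Lemma \ref{frame} with $p\equiv p_\mu$, every function
\begin{equation}
\bar x=e^{\I\bar\theta}p_\mu+\bar c\one\qquad\mbox{with}\qquad\dot{\bar\theta}=\omega_\mu,\quad\dot{\bar c}=e^{\I\bar\theta}v_\mu\label{eqsol}
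\end{equation}
solves the overall system. We call it an {\em equilibrium solution}. Along it $e=\mathfrak{e}_\mu$, and the vector of relative positions is $\bar z=e^{\I\bar\theta}z(p_\mu)$. Since $z(p_\mu)\neq0$, this vector is constant exactly when $\omega_\mu=0$.

If $\omega_\mu=0$, all agents share the constant velocity $e^{\I\bar\theta}v_\mu$. If $\omega_\mu\neq0$, then $\bar c=q+e^{\I\bar\theta}v_\mu/(\I\omega_\mu)$ for some constant $q\in\C$, so
$$\bar x_j(t)-q=e^{\I\omega_\mu t}(\bar x_j(0)-q),\qquad j=1,\ldots,n.$$
In this case the formation rotates about $q$ with angular velocity $\omega_\mu$.

\subsubsection{Mismatch Errors which Cause Rotation}

The second case is the typical one.

\begin{proposition}\label{gen}
The gradient of $\mu\mapsto\omega_\mu$ at $0$ equals $S(\I y)/\|y\|^2$ and is nonzero. If $\scr{M}$ is small enough, the set $\{\mu\in\scr{M}:\omega_\mu=0\}$ is a smooth hypersurface, closed in $\scr{M}$.
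\end{proposition}

We need one fact about the target, which is proved in the appendix.

\begin{lemma}\label{inj}
If $w\in\scr{K}(y)$ and $Sw=0$, then $w=0$.
\end{lemma}

\noindent{\bf Proof of Proposition \ref{gen}:} Let $u$ be the derivative of $p_\mu$ at $\mu=0$ in a direction $\nu\in\R^m$. The corresponding derivative of $\omega_\mu$ is $\omega(u)$. Differentiating $F(p_\mu,\mu)=0$ and using \eqref{df} and \eqref{jac}, we get
$$2R'Ru+\I\omega(u)y+v(u)\one=S'\nu.$$
Take the inner product with $\I y$. Since $R(\I y)=0$ and $\sum_jy_j=0$, what remains is
$$\|y\|^2\omega(u)=\nu'S(\I y).$$
This identifies the gradient, which is nonzero by Lemma \ref{inj}. On a small enough $\scr{M}$ the gradient vanishes nowhere, so the zero set of $\omega_\mu$ is a closed hypersurface in $\scr{M}$. \done

\noindent{\bf Triangle Example:} Let $z_1=x_1-x_2$, $z_2=x_2-x_3$ and $z_3=x_3-x_1$, and let $\Delta$ be the signed area of the triangle $y_1y_2y_3$. Each entry of $S(\I y)$ is $-2\Delta/3$, and $\|y\|^2=(d_1^2+d_2^2+d_3^2)/3$. Hence
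$$\omega_\mu=-\frac{2\Delta\,(\mu_1+\mu_2+\mu_3)}{d_1^2+d_2^2+d_3^2}+O(\|\mu\|^2).$$
This is consistent with the condition $\mu_1+\mu_2+\mu_3=0$ found in \cite{mou} for the absence of rotation.

\subsection{Non-Equilibrium Analysis}

Let $\mu\in\scr{M}$, and let $x(t)$ be a solution of the overall system which enters $\scr{U}$. We measure time from an instant at which it lies in $\scr{U}$, so that $x(0)=e^{\I\theta(0)}p(0)+c(0)\one$ for some $\theta(0)$, $c(0)$ and $p(0)\in\scr{B}$. Any such representation will do. Let $p$ solve the frame system from $p(0)$, and let $\dot\theta=\omega(p)$ and $\dot c=e^{\I\theta}v(p)$. By Lemma \ref{frame} and uniqueness of solutions,
$$x=e^{\I\theta}p+c\one,\qquad t\geq0.$$
In particular $x(t)$ exists and $\{\mathbb{G},x(t)\}$ is infinitesimally rigid for all $t\geq0$.

Write $a\approx b$ when $a(t)-b(t)=O(e^{-\lambda t})$. If $h$ is continuous and $\dot a\approx h$, then $a\approx\bar a$ for some primitive $\bar a$ of $h$, namely
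$$\bar a(t)=a(t)+\int_t^\infty(\dot a(s)-h(s))\,ds.$$
We use this twice. By \eqref{decay}, $p\approx p_\mu$. Hence $\dot\theta\approx\omega_\mu$, and so $\theta\approx\bar\theta$ with $\dot{\bar\theta}=\omega_\mu$. Because $|e^{\I\theta}-e^{\I\bar\theta}|\leq|\theta-\bar\theta|$, it follows that $\dot c\approx e^{\I\bar\theta}v_\mu$, and so $c\approx\bar c$ with $\dot{\bar c}=e^{\I\bar\theta}v_\mu$. Therefore
$$x\approx e^{\I\bar\theta}p_\mu+\bar c\one,$$
and the right side is an equilibrium solution \eqref{eqsol}. Together with \S\ref{EA}, this proves the main result.

\begin{theorem}\label{main}
Let $\{\mathbb{G},y\}$ be an infinitesimally rigid target formation of $n\geq3$ agents in the plane. There are an open $\mathfrak{G}$-invariant set $\scr{U}$ containing $y$, an open ball $\scr{M}\subset\R^m$ about $0$, a number $\lambda>0$, and a smooth function $\mu\mapsto\mathfrak{e}_\mu$ with $\mathfrak{e}_0=0$, for which the following is true. If $\mu\in\scr{M}$, every solution $x$ of the overall system which enters $\scr{U}$ exists and is infinitesimally rigid at all later times, and
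$$\|x(t)-\bar x(t)\|=O(e^{-\lambda t})$$
for some solution $\bar x$ along which $e=\mathfrak{e}_\mu$. Whether $\bar z=z(\bar x)$ is constant depends only on $\mu$.
\begin{enumerate}
\item If $\bar z$ is constant then, depending on $\mu$, $\bar x$ either rests or translates at a constant nonzero velocity. Accordingly, the agents all converge exponentially fast to fixed positions or all drift to infinity.
\item If $\bar z$ is nonconstant, then $\bar x$ rotates about a fixed point of the plane at a constant nonzero angular velocity.
\item The first case occurs only for $\mu$ in a smooth hypersurface which is closed in $\scr{M}$. Thus the second occurs on an open dense subset of $\scr{M}$ of full measure.
\end{enumerate}
\end{theorem}

\subsection{Statement in Terms of the Error System}\label{ES}

In \cite{mou} the admissible initial states are described by means of an ``ambient space'' and an ``error system.'' We now construct these objects, solely to verify that Theorem \ref{main} covers all such states.

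Choose $2n-3$ independent rows of $R$, and let the {\em reduced error} $\rho(x)\in\R^{2n-3}$ consist of the corresponding entries of $e(x)$. Label the agents so that $y_1\neq y_2$, and call $x$ {\em normalized} if $x_1=0$ and $x_2$ is real and positive. The orbit of any $x$ with $x_1\neq x_2$ contains exactly one normalized point, which depends continuously on $x$. Let $\hat y$ be the one for $y$. No nonzero $u\in\ker D\rho(\hat y)=\scr{K}(\hat y)$ has $u_1=0$ and $u_2$ real. So, by the inverse function theorem, $\rho$ maps some open neighborhood $\scr{W}$ of $\hat y$ in the set of normalized points diffeomorphically onto an open subset of $\R^{2n-3}$.

Fix any such $\scr{W}$, and let $\sigma:\rho(\scr{W})\to\scr{W}$ be the inverse map. The {\em ambient space} is the open set $\scr{A}=\mathfrak{G}\scr{W}$. Each $x\in\scr{A}$ lies in the orbit of $\sigma(\rho(x))$, and is infinitesimally rigid because $D\rho\,D\sigma=I$. By \eqref{equi}, $D\rho(x)f(x,\mu)$ is constant on orbits. Hence the reduced error of any solution in $\scr{A}$ obeys the {\em error system}
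$$\dot\epsilon=g(\epsilon,\mu),\qquad g(\epsilon,\mu)=D\rho(\sigma(\epsilon))f(\sigma(\epsilon),\mu),\qquad\epsilon\in\rho(\scr{A}).$$
These are the ambient space and the error system of \cite{mou}.

\begin{lemma}\label{enter}
Take $r$ in Proposition \ref{stab} so small that every point within $3r$ of $y$ lies in $\scr{A}$, and let $\mu\in\scr{M}$.
\begin{enumerate}
\item The point $\epsilon_\mu=\rho(p_\mu)$ is an exponentially stable equilibrium of the error system, and is its only equilibrium in the neighborhood $\rho(\scr{B})$ of $0$.
\item If $x(0)\in\scr{A}$ and $\rho(x(0))$ is in the domain of attraction of $\epsilon_\mu$, then the solution $x(t)$ of the overall system lies in $\scr{A}$ for all $t\geq0$ and enters $\scr{U}$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. By the first statement, for small $\mu$, $\epsilon_\mu$ and $\mathfrak{e}_\mu$ are the equilibrium state and equilibrium output of \cite{mou}. The second statement and Theorem \ref{main} now give Theorem 5 of \cite{mou}, without the unalignment hypothesis.

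\begin{theorem}\label{orig}
Let $\{\mathbb{G},y\}$ be an infinitesimally rigid target formation of $n\geq3$ agents in the plane, with ambient space $\scr{A}$. Let $\mu$ lie in a sufficiently small open ball $\scr{M}$ about $0$. Suppose that a solution $x$ of the overall system starts in $\scr{A}$ with reduced error in the domain of attraction of the exponentially stable equilibrium $\epsilon_\mu$. Then $\{\mathbb{G},x(t)\}$ is infinitesimally rigid for all $t\geq0$, $x$ converges exponentially fast to a solution $\bar x$ along which $e=\mathfrak{e}_\mu$, and statements 1)--3) of Theorem \ref{main} hold.
\end{theorem}

\section{Concluding Remarks}

The convergence proof used only smoothness, the symmetry \eqref{equi} and the linearization \eqref{df}. The particular way in which the mismatch enters the law mattered only in Proposition \ref{gen}.

The frame system also explains why a static error causes a persistent motion. Its equilibrium responds to a small mismatch as any exponentially stable equilibrium does, by shifting slightly. But the component of the shift $p_\mu-y$ along $\scr{K}(y)$ sets the velocity of the frame. Unless that component is zero, the frame keeps moving, and the agents move with it.

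All of our results are local: they concern small mismatch errors and solutions which come close to the orbit of the target. They say nothing about the other relative equilibria which the overall system may have; for those see \cite{helmke}.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{inj}:} We have $Rw=0$ and $Sw=0$. By \eqref{RS}, each $w_j$ is then orthogonal to every edge of the target at vertex $j$. Suppose that $w_j\neq0$, and let $u$ be obtained from $w$ by setting all the other entries to zero. Then $Ru=0$, so $u=\I\omega y+v\one$ for some $\omega$ and $v$. As the entries of $u$ are not all equal, $\omega\neq0$. Hence all the points $y_l$ with $l\neq j$ equal $\I v/\omega$. Edges have positive length, so every edge contains vertex $j$. Therefore $m\leq n-1<2n-3$, which contradicts ${\rm rank}\,R=2n-3$. \done

\noindent{\bf Proof of Lemma \ref{enter}:} 1) A solution $p$ of the frame system starting in $\scr{B}$ stays in $\scr{A}$, so by Lemma \ref{frame}, $\rho(p(t))$ solves the error system. By \eqref{decay} there is a constant $C$ such that
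$$\|\rho(p(t))-\epsilon_\mu\|\leq Ce^{-\lambda t}\|p(0)-p_\mu\|.$$
Thus $\epsilon_\mu$ is an equilibrium and there is no other in $\rho(\scr{B})$. This set is a neighborhood of $0$ because $D\rho(y)$ is onto. Now choose $\gamma\in\mathfrak{G}$ with $\gamma(\sigma(\epsilon_\mu))=p_\mu$. For $\epsilon$ near $\epsilon_\mu$, the point $p(0)=\gamma(\sigma(\epsilon))$ lies in $\scr{B}$, has reduced error $\epsilon$, and satisfies $\|p(0)-p_\mu\|=O(\|\epsilon-\epsilon_\mu\|)$. The displayed bound then gives exponential stability.

2) Let $\epsilon(t)$ solve the error system from $\rho(x(0))$, and put $p=\sigma(\epsilon)$. Then
$$D\rho(p)\dot p=\dot\epsilon=D\rho(p)f(p,\mu),$$
so $f(p,\mu)-\dot p$ lies in $\ker D\rho(p)=\scr{K}(p)$. It therefore equals $\I\omega p+v\one$ for some $\omega(t)$ and $v(t)$, which are continuous because $\I p$, $\one$ and $\I\one$ are independent. Since $x(0)\in\mathfrak{G}p(0)$, Lemma \ref{frame} and uniqueness of solutions show that $x(t)\in\mathfrak{G}p(t)\subset\scr{A}$ for all $t\geq0$. Finally, $p(t)$ tends to $\sigma(\epsilon_\mu)\in\mathfrak{G}p_\mu\subset\scr{U}$. As $\scr{U}$ is open and $\mathfrak{G}$-invariant, $x(t)\in\scr{U}$ for large $t$. \done

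\begin{thebibliography}{99}

\bibitem{asimow} L. Asimow and B. Roth, ``The rigidity of graphs, II,'' {\em J. Math. Anal. Appl.}, vol. 68, 1979.

\bibitem{krick} L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' {\em Int. J. Control}, vol. 82, 2009.

\bibitem{belabbas} M. A. Belabbas, S. Mou, A. S. Morse, and B. D. O. Anderson, ``Robustness issues with undirected formations,'' in {\em Proc. IEEE Conf. Decision and Control}, 2012.

\bibitem{mou} S. Mou, A. S. Morse, M. A. Belabbas, Z. Sun, and B. D. O. Anderson, ``Undirected rigid formations are problematic,'' arXiv:1503.00812, 2015.

\bibitem{helmke} U. Helmke, S. Mou, Z. Sun, and B. D. O. Anderson, ``Geometrical methods for mismatched formation control,'' in {\em Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{sun} Z. Sun, S. Mou, B. D. O. Anderson, and A. S. Morse, ``Rigid motions of 3-D undirected formations with mismatch between desired distances,'' {\em IEEE Trans. Automat. Control}, vol. 62, 2017.

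\bibitem{chen} X. Chen, M. A. Belabbas, and T. Ba\c{s}ar, ``Controlling and stabilizing a rigid formation using a few agents,'' arXiv:1704.06356, 2017.

\bibitem{marina} H. Garc\'{\i}a de Marina, ``A geometric theory of inconsistent measurements in distributed formation control,'' arXiv:2612.32482, 2026.

\bibitem{field} M. J. Field, ``Equivariant dynamical systems,'' {\em Trans. Amer. Math. Soc.}, vol. 259, 1980.

\bibitem{krupa} M. Krupa, ``Bifurcations of relative equilibria,'' {\em SIAM J. Math. Anal.}, vol. 21, 1990.

\bibitem{klajbor} S. Klajbor-Goderich, ``Nonlinear stability of relative equilibria and isomorphic vector fields,'' arXiv:1707.02828, 2017.

\bibitem{rowley} C. W. Rowley and J. E. Marsden, ``Reconstruction equations and the Karhunen--Lo\`eve expansion for systems with symmetry,'' {\em Physica D}, vol. 142, 2000.

\bibitem{beyn} W.-J. Beyn and V. Th\"ummler, ``Freezing solutions of equivariant evolution equations,'' {\em SIAM J. Appl. Dyn. Syst.}, vol. 3, 2004.

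\bibitem{deturck} D. M. DeTurck, ``Deforming metrics in the direction of their Ricci tensors,'' {\em J. Differential Geom.}, vol. 18, 1983.

\end{thebibliography}

\end{document}
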